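# A Short Regret Analysis for Multi-channel Wireless Network Monitoring with Switching Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the regret bound of Le, Szepesvári and Zheng for learning to assign $p$ sniffers to $K$ channels when switching is costly. We give a short proof in which a single random variable controls all estimation errors. Hoeffding's inequality shows that this variable has a finite mean. The rest is counting along a sample path, which bounds the sampling regret and the switching regret together. The proof covers every exploration parameter $\rho>1/2$. For epochs that grow by a factor $1+\alpha$, it gives the published bound, with its leading constant $4$, whenever $0<\alpha\le3$. This range is best possible: for every $\alpha>3$ the published bound is false, and we prove it with $1+\alpha$ in place of $4$.**

***Index Terms*—Network monitoring, multi-armed bandits, switching costs, upper confidence bounds.**

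## I. Introduction

A wireless sniffer listens to one channel at a time and captures nothing while it is being retuned. An operator who does not know the traffic pattern must therefore find a good assignment of sniffers to channels by trial, while changing the assignment as seldom as possible. This is a multi-armed bandit problem with $K^p$ dependent arms and a cost for each switch.

Le, Szepesvári and Zheng [1] proposed an upper confidence bound (UCB) policy that holds each assignment for an epoch, with epoch lengths that grow geometrically. Their main result, [1, Theorem 2], bounds its total regret by a $\log n$ term plus a $\log\log n$ term. The proof starts from a deviation inequality for sums with a random number of terms, extends it to vectors, and takes a union bound over all arms. It then estimates two error probabilities at the random start of each epoch and sums them against the epoch lengths. A second pass handles the switches.

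We replace these steps with one observation. There is a random variable $W$ with finite mean, not depending on the horizon, such that a suboptimal arm can be chosen at time $t$ only if one of its components has been observed at most $h\log t+W$ times. Here $h$ is a constant. The time spent on suboptimal arms is at most linear in this threshold, and the number of switches is at most logarithmic in it. The only outside result needed is Hoeffding's inequality for a fixed number of Bernoulli trials.

The argument also clarifies the range of the theorem. It is stated in [1] for $\rho>1/1.99$, although the proof there ends by assuming $\rho\ge 2/1.99$. We cover all $\rho>1/2$. The statement in [1] places no upper limit on $\alpha$, and we show that its constant is valid exactly for $0<\alpha\le3$.

Section II reviews earlier work, and Section III sets up the model. Section IV gives the policy and the theorem, Section V shows that the restrictions are necessary, and Section VI concludes. The two appendices contain the complete proof of the theorem.

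## II. Related Work

Agrawal, Hegde and Teneketzis [2] used block sampling for bandits with switching costs. The epoch schedule of [1] is that of UCB2, due to Auer *et al.* [3]. Arora *et al.* [4] treated sniffer assignment without switching costs. Charging a suboptimal play to the least observed component of the arm is a device found in [1], [4] and Gai *et al.* [5], and we keep it. The deviation inequality used in [1] comes from the peeling argument of Garivier and Moulines [6]. We know of no other proof of [1, Theorem 2].

Later work analyzes related policies. Kveton *et al.* [7] obtain a better dependence on the size of the arms for a policy with $\rho=3/2$ and no epochs. Their leading term, like ours, omits the components of the optimal arm. Kim *et al.* [8] prove gap-free bounds with a doubly logarithmic number of updates when the horizon is known. Krishnamurthy [9] reduces several UCB analyses to one event of probability $1-1/n$, followed by deterministic reasoning. That proof uses confidence radii set by the horizon $n$. It does not apply directly here, since the chance that an early index is too small does not decrease with $n$.

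The closest antecedent of our argument is the analysis of KL-UCB by Lattimore and Szepesvári [10, Ch. 10]. They bound the mean of a random time after which the index of the optimal arm stays above its payoff minus $\varepsilon$. Lemma 3 below is a two-sided Hoeffding version of their idea, and last exit times appear earlier in Agrawal [11]. Our contribution is to let the same variable control overestimation as well, so that epochs and switches need no probability estimates of their own.

## III. Problem Formulation

### A. Linear bandit model

We use the model of [1], with $K\ge2$. Let $U_{jc}(t)$ be the user that sniffer $j$ would hear on channel $c$ in slot $t$, with $0$ denoting silence. The arrays $U(1),U(2),\ldots$ are i.i.d., but entries of the same array may be dependent. An *arm* is an assignment $\mathbf k=(k_1,\ldots,k_p)\in\mathbb K=\{1,\ldots,K\}^p$.

A *component* is a pair $i=(A,c)$, where $A$ is a nonempty set of sniffers and $c$ is a channel. There are $M=K(2^p-1)$ components. Let $Y_i(t)\in\{0,1\}$ indicate that the values $U_{jc}(t)$, $j\in A$, are equal and nonzero, and put $\theta_i=\mathbb E[Y_i(t)]$. Playing $\mathbf k$ reveals $Y_i(t)$ for all $i$ in
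$$\mathcal M_{\mathbf k}=\{(A,c): k_j=c\text{ for all }j\in A\}.$$
Write $M_{\mathbf k}=|\mathcal M_{\mathbf k}|\ge1$. By inclusion and exclusion, the expected number of distinct users heard is $\mu_{\mathbf k}=\theta^\top\phi_{\mathbf k}$, where $\phi_{\mathbf k,i}=(-1)^{|A|+1}$ for $i=(A,c)\in\mathcal M_{\mathbf k}$ and $\phi_{\mathbf k,i}=0$ otherwise.

As in [1, Section III-B], the optimal arm $\mathbf k^*$ is assumed to be unique. Set
$$\Delta_{\mathbf k}=\mu_{\mathbf k^*}-\mu_{\mathbf k},\qquad \Delta_{\max}=\max_{\mathbf k}\Delta_{\mathbf k},\qquad D=\max_{\mathbf k:\Delta_{\mathbf k}>0}\frac{M_{\mathbf k}}{\Delta_{\mathbf k}}.$$

### B. Regret

Let $\mathbf k(t)$ be the arm played in slot $t$, and let $C_{sw}\ge0$ be the cost of a switch. The sampling regret and the switching regret are
$$R_n=\mathbb E\sum_{t=1}^n\Delta_{\mathbf k(t)},\qquad SW_n=C_{sw}\,\mathbb E\sum_{t=1}^n\mathbb I_{\{\mathbf k(t+1)\ne\mathbf k(t)\}}.$$
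The total regret is $Q_n=R_n+SW_n$.

## IV. The UCB-based Policy and Its Regret

Fix $\rho,\alpha>0$ and let $\tau(r)=\lceil(1+\alpha)^r\rceil$. Let $N_i(t)$ be the number of observations of component $i$ in the first $t$ slots, and let $\hat\theta_i(t)$ be their average.

In the first $K$ slots the policy plays the spanner arms $(c,\ldots,c)$, $1\le c\le K$, which observe every component exactly once. It then proceeds in epochs. At the start $t$ of an epoch it chooses an arm $\mathbf k\in\mathbb K$ maximizing
$$V_{\mathbf k}(t-1)=\hat\theta(t-1)^\top\phi_{\mathbf k}+\sum_{m\in\mathcal M_{\mathbf k}}\sqrt{\frac{\rho\log t}{N_m(t-1)}}.\tag{1}$$
The epoch is *charged* to a component $i\in\mathcal M_{\mathbf k}$ with the smallest $N_i(t-1)$. If it is the $r$th epoch charged to $i$, the arm is played for $\tau(r)-\tau(r-1)$ slots. This length can be zero, in which case the next epoch starts at once. Ties are broken by any fixed rule.

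*Theorem 1:* Let $\rho>1/2$ and $\alpha>0$. There is a constant $C$ such that, for all $n\ge2$,
$$Q_n\le\max\{4,1+\alpha\}\,M\Delta_{\max}D^2\rho\log n+M\log_{1+\alpha}\log n+C\tag{2}$$
and
$$SW_n\le2C_{sw}M\log_{1+\alpha}\log n+C.\tag{3}$$
Moreover,
$$\limsup_{n\to\infty}\frac{R_n}{\log n}\le(1+\alpha)(M-M_{\mathbf k^*})\Delta_{\max}D^2\rho.\tag{4}$$

The proof is in Appendix B, and its one probability estimate is in Appendix A.

Since $1/1.99>1/2$, inequality (2) contains [1, Theorem 2] for $0<\alpha\le3$. As in the proof in [1], the constant $C$ depends on the instance, including $C_{sw}$, and on $\rho$ and $\alpha$. We have not optimized it.

Three details of the printed statement need interpretation. At $n=1$, $\log\log n$ is undefined. At $\alpha=0$, every epoch is empty. Finally, [1, (12)] prints the maximum over the spanner arms only. We read this as a misprint for $\mathbb K$, since otherwise the regret is linear whenever $\mathbf k^*$ is not a spanner arm.

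## V. Tightness Results

The proof in [1] requires $\tau(u)\ge4D^2\rho\log n$ for an integer $u$, and later replaces $\tau(u)$ by that lower bound. Rounding up to a value of $\tau$ can cost a factor $1+\alpha$. The following example shows that the policy does pay this factor.

*Proposition 2:* Let $\rho>1/2$, $\alpha>0$ and $p=1$. Suppose that channel $1$ is always active and the other channels are always silent. Then
$$\limsup_{n\to\infty}\frac{R_n}{\log n}=(1+\alpha)(K-1)\rho.$$

*Proof.* Arms and components are both just channels, $M=K$, and $D=\Delta_{\max}=1$. The upper bound is (4). The run is deterministic, so (4) also gives $N_1(t)=t-O(\log t)$. At the start of any epoch, each count $N_c$ is a value of $\tau$.

Let $u_j$ be the start of epoch number $j+1$ on channel $1$. Then $N_1(u_j-1)=\tau(j)$, so $u_j\sim\tau(j)$ and $\log u_j$ has bounded increments. Since channel $1$ is chosen at $u_j$, every $c\ge2$ satisfies
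$$\sqrt{\frac{\rho\log u_j}{N_c(u_j-1)}}\le1+\sqrt{\frac{\rho\log u_j}{\tau(j)}}=1+o(1).\tag{5}$$

Fix $\eta>0$, and let $n_r$ be the first $u_j$ with $\rho\log u_j\ge(1+\eta)\tau(r)$. The bounded increments give $\rho\log n_r\sim(1+\eta)\tau(r)$. For large $r$ and all $c\ge2$, (5) gives $N_c(n_r-1)>\tau(r)$, and hence $N_c(n_r-1)\ge\tau(r+1)$. Therefore
$$\frac{R_{n_r}}{\log n_r}\ge\frac{(K-1)\tau(r+1)}{\log n_r}\longrightarrow\frac{(1+\alpha)(K-1)\rho}{1+\eta}.$$
Now let $\eta\downarrow0$. ■

For this instance, the bound of [1] has leading coefficient $4K\rho$. It is thus false whenever $\alpha>3$ and $K>(1+\alpha)/(\alpha-3)$, for example when $\alpha=4$ and $K=6$. Letting $K$ grow shows that the factor $1+\alpha$ in (2) cannot be reduced.

*Remark:* A footnote in [1] suggests that uniqueness of $\mathbf k^*$ can be dropped, but it is needed to control the switches. Take $p=1$ and $K=3$, with two channels always active and one silent. A chosen channel never has strictly more observations than each of the others. By Lemma 5 below, an unbroken stay on one channel that begins at time $t>K$ then lasts at most $(1+\alpha)t$ slots. There are consequently at least $\log_{2+\alpha}n-O(1)$ switches by time $n$, and (2) fails for large $C_{sw}$.

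## VI. Conclusion and Future Work

We derived the regret bound for sniffer assignment with switching costs from one union bound and a count of epochs. The proof recovers the published bound for every $\alpha$ for which it is true, and gives the correct constant for the others. It would be interesting to combine this argument with the finer charging scheme of [7], in order to improve the dependence on $M_{\mathbf k}$ while keeping $O(\log\log n)$ switches.

## Appendix A
## A Tail Probability Bound

Hoeffding's inequality [12] states that the average of $s$ i.i.d. Bernoulli variables differs from its mean by more than $z>0$ with probability at most $2e^{-2sz^2}$.

*Lemma 3:* Let $\rho>1/2$ and $\varepsilon>0$. Let $L$ be the least positive integer such that
$$|\hat\theta_i(t)-\theta_i|\le\varepsilon+\sqrt{\frac{\rho\log L}{N_i(t)}}\qquad\text{for all }i\text{ and all }t\ge K,\tag{6}$$
with $L=\infty$ if there is none. Then $\mathbb E[L]<\infty$.

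*Proof.* Fix $i$. The past observations and the decision to observe $i$ in slot $t$ are jointly independent of $Y_i(t)$. By induction on $s$, summing over the slot of the $s$th observation, the probability that $i$ is observed at least $s$ times with first values $y_1,\ldots,y_s$ is at most $\prod_{q=1}^s\mathbb P(Y_i(1)=y_q)$. Hoeffding's bound therefore applies to the event that these $s$ observations exist and their average differs from $\theta_i$ by more than $z$.

For each integer $x\ge1$, a union bound over $i$ and $s$ now gives
$$\mathbb P(L>x)\le2M\sum_{s\ge1}e^{-2s\left(\varepsilon+\sqrt{\rho\log x/s}\right)^2}\le2Mx^{-2\rho}\sum_{s\ge1}e^{-2s\varepsilon^2}\le\frac{M}{\varepsilon^2}\,x^{-2\rho}.$$
This is summable in $x$ because $2\rho>1$. ■

## Appendix B
## Proof of Theorem 1

Fix $h>\rho D^2$, and choose $\varepsilon>0$ so small that
$$(M+2)\varepsilon+\sqrt{\rho/h}<1/D.\tag{7}$$
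With $L$ from Lemma 3, set
$$W=L+\frac{\rho\log L}{\varepsilon^2},\qquad b(t)=h\log t+W.$$
Then $W\ge1$ and $\mathbb E[W]<\infty$. Call an epoch *bad* if its arm is suboptimal. The next two lemmas hold on every sample path with $L<\infty$.

*Lemma 4:* If a bad epoch starts at time $t$ and is charged to $i$, then $N_i(t-1)\le b(t)$.

*Proof.* Let $\mathbf k$ be its arm, and suppose that $N_i(t-1)>b(t)$. Then $t>L$, so (1) and (6) give
$$V_{\mathbf k^*}(t-1)\ge\mu_{\mathbf k^*}-M\varepsilon.$$
By the choice of $i$, every $m\in\mathcal M_{\mathbf k}$ has $N_m(t-1)>b(t)$. Its estimation error is therefore at most $2\varepsilon$ by (6), and its square-root term in (1) is at most $\sqrt{\rho/h}$. Thus
$$V_{\mathbf k}(t-1)\le\mu_{\mathbf k}+M_{\mathbf k}\big(2\varepsilon+\sqrt{\rho/h}\big).$$
Since $V_{\mathbf k}(t-1)\ge V_{\mathbf k^*}(t-1)$ and $M_{\mathbf k}\ge1$, (7) yields $\Delta_{\mathbf k}<M_{\mathbf k}/D$. This contradicts the definition of $D$. ■

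*Lemma 5:* If the $r$th epoch charged to $i$ starts at time $t$, then $r\le1+\log_{1+\alpha}N_i(t-1)$, and the first $r$ epochs charged to $i$ have total length at most $(1+\alpha)N_i(t-1)$.

*Proof.* The first $r$ such epochs have total length $\tau(r)-1\le(1+\alpha)^r$. Component $i$ was observed once initially and throughout the first $r-1$ of them, so $N_i(t-1)\ge\tau(r-1)\ge(1+\alpha)^{r-1}$. ■

*Proof of Theorem 1.* Let $J_i(n)$ be the number, and $T_i(n)$ the total length, of the bad epochs charged to $i$ that start by time $n$. Applying both lemmas to the last of these epochs, if there is one, gives
$$J_i(n)\le1+\log_{1+\alpha}b(n),\qquad T_i(n)\le(1+\alpha)b(n).\tag{8}$$

A suboptimal arm is played only in the first $K$ slots or in a bad epoch. Hence
$$R_n\le\Delta_{\max}\Big(K+\sum_i\mathbb E[T_i(n)]\Big)\le(1+\alpha)M\Delta_{\max}h\log n+O(1).\tag{9}$$

By time $n$ there are at most $K+\sum_iJ_i(n)$ switches away from suboptimal arms. One of these lies between any two switches away from $\mathbf k^*$. Thus (8) and the concavity of the logarithm give
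$$SW_n\le C_{sw}\Big(1+2K+2M+2M\log_{1+\alpha}\big(h\log n+\mathbb E[W]\big)\Big),$$
which proves (3). For $\alpha<3$, choosing $h$ with $(1+\alpha)h<4\rho D^2$ in (9) already proves (2).

To obtain (4), and (2) for all $\alpha$, we show that the components of $\mathbf k^*$ contribute only $O(1)$ to (9). Suppose that a bad epoch starts at $t$ and is charged to $i\in\mathcal M_{\mathbf k^*}$. Each earlier slot either observed $i$ or used a suboptimal arm. By Lemma 4 and (8),
$$t\le1+b(t)+K+M(1+\alpha)b(t)\le a(\sqrt t+W)$$
for a deterministic constant $a$. Since $a\sqrt t\le(a^2+t)/2$, we get $N_i(t-1)<t\le a^2+2aW$. Lemma 5 then gives $\mathbb E[T_i(n)]\le(1+\alpha)(a^2+2a\,\mathbb E[W])$ for every $n$.

We may therefore replace $M$ by $M-M_{\mathbf k^*}$ in (9), and letting $h\downarrow\rho D^2$ proves (4). By (3) and (4), $\limsup_n Q_n/\log n$ is strictly smaller than the coefficient of $\log n$ in (2). So (2) holds for all large $n$, and enlarging $C$ covers the remaining $n\ge2$. ■
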